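# Multiparameter Profiles of Optimal Partial Transport and Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

When every unmatched observation pays the same penalty, a nested sequence of active sets solves optimal partial transport (OPT) for all penalties. Once the penalty depends on the observation, for example through a neural network, nesting fails and $N$ atoms have exponentially many candidate active sets. We show that few of them occur. For unit atoms, an arbitrary fixed ground cost, and lexicographic tie-breaking, a class of penalty functions produces at most $2^{O(d\log^5N)}$ optimal plans, where $d$ is the VC dimension of threshold tests on sums and differences of two penalties. No linearity, continuity, or geometry is assumed. The bound holds for every valuated matroid, and hence for every gross substitutes valuation. For any bounded loss on the plan, learning the penalty has pseudo-dimension $O(d\log^5(dN))$, whereas the standard bound is linear in $N$. The dependence on $d$ is optimal for every class. For linear penalties, we show that $\log^5N$ cannot be replaced by $o(\log^2N/\log\log N)$. We also obtain an exact $2^{O(r\log^5N)}$-time algorithm for least-squares partial matching under translation in $\mathbb R^r$, uniformly in the dimension $r$.

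## 1 Introduction

Optimal partial transport compares two measures while paying a penalty for the mass that it leaves unmatched (Caffarelli & McCann, 2010). The penalty decides which observations count as clutter, so it is usually selected from data. For a single scalar penalty, this selection is easy. The optimal active sets can be chosen nested, and one *profile* with one plan per cardinality covers all penalties. Profiles can be computed quickly on the line (Chapel & Tavenard, 2025; Angrick et al., 2026) and on the circle (Kolouri, 2026). COPT (Anonymous, 2027), our starting point, computes circular profiles for convex costs and uses them to select the penalty on validation data.

A scalar cannot express that some observations are more likely to be background than others. This calls for pointwise penalties (Tripathi et al., 2026), which one would like to learn as a function of features. Registration leads to the same model, since translating one measure under the quadratic cost amounts to changing the penalties of its atoms.

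With several parameters, the active sets are no longer nested. Whether one atom replaces another still depends on a comparison of their two penalties. However, the threshold of this comparison is the cost of an alternating path, which depends on the state of all the other atoms. There can be exponentially many thresholds, and counting them gives a sample complexity that grows linearly with the size of the point clouds.

We show that this dependence among the atoms costs only a polylogarithmic factor. Up to that factor, a whole transport problem is no harder to learn than a comparison of two penalties. The proof uses only an exchange axiom, so it also applies to the demand of a buyer with gross substitutes preferences.

**Contributions.** We prove 1) a bound of $2^{O(d\log^5N)}$ on the number of optimal bases of a valuated matroid over any family of weights of comparison dimension $d$ (Theorem 1); 2) a characterization, up to polylogarithmic factors, of the pseudo-dimension of learning penalties for unit atoms and given ground costs (Theorem 2); 3) consequences for registration in any dimension and for feature-based pricing (Corollaries 1 and 2); and 4) a lower bound showing that a factor of nearly $\log^2N$ in the exponent is necessary (Proposition 1).

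## 2 Related Work

One-parameter families are well understood. Phatak et al. (2023) compute profiles for general discrete measures. Rote (2010) shows that a pattern of $m$ points translated along a line has at most $m(n-m)+1$ optimal least-squares matchings into $n$ points. Dütting et al. (2021) prove a quadratic bound for gross substitutes demand along a ray of prices. They also show that submodular demand can take exponentially many values along a ray, so Theorem 1 does not extend to submodular valuations. Both quadratic bounds use a sum of ranks that is monotone in the parameter. With two parameters, the ranking depends on the direction of motion.

For translations in the plane, Ben-Avraham et al. (2018) bound the number of optimal matchings by $O(n^2m^{3.5}(e\ln m+e)^m)$. Agarwal et al. (2018) pose the problem for every cardinality and give approximation algorithms. For a matroid without a valuation, the optimal basis depends only on the order of the weights, and the counting problem is immediate.

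In learning theory, bounds for tuning a combinatorial solver count the boundaries between its outputs (El Balghiti et al., 2019; Balcan et al., 2021). For $r$ linear features and $2^N$ active sets, this approach gives pseudo-dimension $O(rN)$. Hsu et al. (2016) study the generalization of demand under unrestricted item prices.

Our proof borrows the entropy increment of regularity lemmas and correlation rounding (Tao, 2006; Raghavendra & Tan, 2012). Our lower bound starts from the capacity-doubling idea behind hard parametric flow problems (Zadeh, 1973; Carstensen, 1983).

## 3 Background

An *instance* consists of sources $X$ and targets $Y$ of unit mass, real costs $c_{ij}$, and a feature $a_e$ in some set $\mathcal A$ for each atom $e$. We number the atoms by $E=\{1,\dots,N\}$, with $N\ge2$. Repeated atoms are allowed. For a penalty function $\lambda:\mathcal A\to\mathbb R$, the OPT problem is

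$$\min_M\ \sum_{(i,j)\in M}c_{ij}+\sum_{e\text{ unmatched}}\lambda(a_e),\tag{1}$$

where $M$ ranges over partial matchings. We allow negative costs and penalties, since adding $L$ to all penalties and $2L$ to all costs preserves the minimizers.

A *valuated matroid* (Dress & Wenzel, 1990) is a function $v$ from the subsets of $E$ of one fixed size to $\mathbb R\cup\{-\infty\}$. The sets of finite value are its *bases*, and there must be at least one. For all bases $B,B'$ and every $i\in B\setminus B'$, some $j\in B'\setminus B$ must satisfy

$$v(B)+v(B')\le v(B-i+j)+v(B'+i-j).\tag{2}$$

For weights $p\in\mathbb R^E$, let $S_v(p)$ maximize $v(B)+\sum_{j\in B}p_j$. Throughout, ties go to the largest $\sum_{j\in B}2^j$. Direct sums of valuated matroids are valuated matroids, and their optimal bases are the unions of those of the summands.

To write equation 1 in this form, let $B(M)$ consist of the matched sources and the unmatched targets. Let $-v(B)$ be the least cost of a matching with $B(M)=B$, and set $p_e=\lambda(a_e)$ on $X$ and $p_e=-\lambda(a_e)$ on $Y$. Then $v$ is a valuated matroid (Appendix A.1), and equation 1 maximizes $v(B)+\sum_{j\in B}p_j$ up to a constant. We fix one cheapest matching for each basis and call the one for $S_v(p)$ the *selected plan* $M(\lambda)$.

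A family *shatters* a list of tests if its members realize every pattern of outcomes. The *comparison dimension* of $\mathcal P\subseteq\mathbb R^E$ is the largest number of tests $p_i-p_j>c$ that it shatters. For a class $\Lambda$ of penalty functions, we use the tests

$$\pm\lambda(a)\pm\lambda(a')>c,\qquad a,a'\in\mathcal A,\quad c\in\mathbb R.\tag{3}$$

The comparison dimension of $\Lambda$ bounds that of the weights it induces on any instance.

Linear functions of $r$ features have comparison dimension at most $r$. ReLU networks of a fixed architecture with $W$ weights and $L$ layers have comparison dimension $O(WL\log W)$. This follows from the VC bound of Bartlett et al. (2019), because two copies of the network and one threshold unit compute equation 3.

## 4 Method

We approximate $v$ by direct sums with smaller and smaller blocks, using different sums on different parts of the weight family. Once the blocks are single elements, the approximation is constant on each part.

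### 4.1 Cutting a Valuated Matroid

Fix reference weights $p^0$, and let $B_0=S_v(p^0)$. For $H\subseteq E$, freezing the other elements in their state in $B_0$ gives

$$v_H(B)=v\big(B\cup(B_0\setminus H)\big),\qquad B\subseteq H,\quad |B|=|B_0\cap H|.$$

This function inherits equation 2. Replacing $v$ by $v'=v_H\oplus v_{E\setminus H}$ removes all interaction across the cut. If the cut respects the order of the weight changes, the resulting error is given exactly by the net number of elements that cross it.

**Lemma 1** (Cut identity)**.** *Suppose that $p_i-p^0_i\ge p_j-p^0_j$ for all $i\in H$ and $j\notin H$. Then*

$$|S_v(p)\,\triangle\,S_{v'}(p)|=2\big(|S_v(p)\cap H|-|S_v(p^0)\cap H|\big).\tag{4}$$

We prove the lemma in Appendix A.2. The right-hand side is linear in the indicator vectors of the two bases. If one cut works for two whole sets of weights, the average error therefore depends only on the two *mean* bases, however much the individual bases vary.

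### 4.2 Common Cuts

We call two sets of weights $A,A'$ *separated* if, for all $i,j$, the sign of $(p_i-p'_i)-(p_j-p'_j)$ is the same for all $p\in A$ and $p'\in A'$. The next lemma is our only use of the comparison dimension.

**Lemma 2** (Separating partition)**.** *A finite set $Z\subseteq\mathbb R^E$ of comparison dimension at most $d\ge1$ has a partition into at most $N^{8d}$ classes such that the classes of two independent uniform points of $Z$ are separated with probability at least $1-N^{-3}$.*

Let $P$ be uniform on $Z$, let $\xi$ be a partition of $Z$, and let $P'$ be drawn uniformly from the class $\xi(P)$ of $P$. For a map $T:Z\to2^E$, we define its *spread* and its *entropy* by

$$\rho(T,\xi)=\mathbb E|T(P)\triangle T(P')|,\qquad \Phi(T,\xi)=\sum_{j\in E}\mathsf H\big(\mathbf 1[j\in T(P)]\,\big|\,\xi(P)\big),$$

where $\mathsf H$ is the Shannon entropy. Neither quantity increases when $\xi$ is refined.

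A *model of width $b$* on $\xi$ assigns to each class a valuated matroid on $E$ that is a direct sum over blocks of at most $b$ elements. Its *output* $T(p)$ is the optimal basis at $p$ for the valuated matroid assigned to the class of $p$.

**Lemma 3** (Halving the width)**.** *Let $\xi'$ arise by applying Lemma 2 to every class of $\xi$. Let $T$ be the output of a model of width $b$ on $\xi$, and set $I=\Phi(T,\xi)-\Phi(T,\xi')$. Some model of width $\lceil b/2\rceil$ on $\xi'$ has an output $T'$ with*

$$\mathbb E|T(P)\triangle T'(P)|\le4\sqrt{\rho(T,\xi)\,I}+N^{-2}.\tag{5}$$

We prove both lemmas in Appendix A.3.

### 4.3 The Size of the Profile

By Lemma 3, each refinement either removes a substantial amount of entropy or halves the blocks at a small error. After $O(\log^3N)$ refinements, the spread of the true optimal basis has been halved. Repeating this $O(\log N)$ times gives our main result.

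**Theorem 1** (Multiparameter profiles)**.** *There is an absolute constant $C$ such that, for every valuated matroid $v$ on $N\ge2$ elements and every $\mathcal P\subseteq\mathbb R^E$ of comparison dimension at most $d\ge1$,*

$$\big|\{S_v(p):p\in\mathcal P\}\big|\le2^{Cd\log^5N}.$$

*In particular, a penalty class of comparison dimension at most $d$ produces at most this many selected plans on any instance with $N$ atoms.*

We prove the theorem in Appendix A.4.

## 5 Applications

### 5.1 Learning the Penalty

A *labelled instance* $\omega$ is an instance together with an arbitrary loss $\ell_\omega$ from its plans to $[0,1]$. One example is one minus the correct-pair F1 score used to evaluate COPT. Different instances may have different costs and features.

The *pseudo-dimension* of learning over $\Lambda$ is the largest number of tests $\ell_\omega(M_\omega(\lambda))>c$ that $\Lambda$ shatters.

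**Theorem 2** (Sample complexity)**.** *Let $\Lambda$ have comparison dimension $d$, with $1\le d<\infty$, and let $N\ge3$. On labelled instances with at most $N$ unit atoms, the pseudo-dimension of learning over $\Lambda$ is at least $d$ and at most $O(d\log^5(dN))$.*

We prove the theorem in Appendix A.5. Under the usual measurability conditions, the uniform convergence bound of Li et al. (2001) then shows that

$$O\big(\varepsilon^{-2}\,[\,d\log^5(dN)+\log(1/\delta)\,]\big)$$

independent instances estimate the expected loss of every $\lambda\in\Lambda$ within $\varepsilon$, with probability $1-\delta$. This needs no margin, smoothing, or Lipschitz assumption.

### 5.2 Registration in Any Dimension

For unit atoms in $\mathbb R^r$, let $C_k(t)=\min_{|M|=k}\sum_{(i,j)\in M}\|x_i+t-y_j\|^2$.

**Corollary 1.** *For every $r\ge1$, some list of $2^{O(r\log^5N)}$ matchings contains a minimizer for every $k$ and every $t\in\mathbb R^r$. For rational inputs, all the values $\min_tC_k(t)$ can be computed exactly in time $2^{O(r\log^5N)}$ times a polynomial in the input length. The implied constants are absolute.*

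The running time is quasi-polynomial whenever $r$ is polylogarithmic in $N$, and subexponential whenever $r=o(N/\log^5N)$.

### 5.3 Gross Substitutes

A buyer with a valuation $u$ on the subsets of $n$ items demands a bundle that maximizes value minus price. The valuation satisfies *gross substitutes* if raising some prices never forces the buyer to drop an item whose price is unchanged (Kelso & Crawford, 1982).

Equivalently, after adding $n$ dummy items of price zero, $B\mapsto u(B\cap\text{items})$ is a valuated matroid on the sets of size $n$ (Fujishige & Yang, 2003; Murota, 2003). We break ties as in Section 3.

**Corollary 2.** *Let the prices of $n\ge2$ items be given by a class of comparison dimension at most $d\ge1$. A gross substitutes buyer demands at most $2^{O(d\log^5n)}$ bundles. For prices linear in $r$ features, revenue from such buyers has pseudo-dimension $O(r\log^5(rn))$.*

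Appendix A.6 proves both corollaries.

## 6 A Lower Bound

Comparisons against polynomially many fixed thresholds produce only $N^{O(d)}$ outcomes. Partial transport can produce more.

**Proposition 1.** *For large $N$ and $2\le r\le\sqrt N$, there is an instance with at most $N$ atoms and features in $\mathbb R^r$ on which linear penalties produce $2^{\Omega(r\log^2N/\log\log N)}$ selected plans.*

The construction, in Appendix A.7, repeatedly doubles the number of optimal flows in a network. A direct doubling would also double the number of atoms. We instead route the added flow along shared paths, so that $\tau$ doublings multiply the number of arcs at the terminals by only $O(\tau)$.

## 7 Conclusion

The small size of a partial transport profile persists, in quasi-polynomial form, for every penalty class of polylogarithmic comparison dimension. The same holds for every valuated matroid. Our bounds determine the dependence on $d$, but they leave the optimal power of $\log N$ between 2 and 5. They concern unit atoms, so integer masses enter through their sum. They do not cover a learned ground cost, and they give no training algorithm for general nonlinear classes.

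## Reproducibility Statement

The paper reports no experiments. All proofs are in Appendix A.

## A Proofs

### Notation

Logarithms and entropies are natural unless a base is shown. We write $S=S_v$ and $p(B)=\sum_{j\in B}p_j$. Adding a constant to all the weights leaves $S$ unchanged, because all bases have the same size.

### A.1 Exchanges and Substitutes

We recall two standard facts with their proofs.

First, the function $v$ of an OPT instance satisfies equation 2. Take cheapest matchings $M,M'$ for $B,B'$. An atom $i\in B\setminus B'$ is an endpoint of an alternating path in $M\triangle M'$. Switching $M$ along this path changes the status of the two endpoints only. Since $|B(M)|=|Y|$ for every matching, the other endpoint $j$ lies in $B'\setminus B$. Switching both matchings preserves their total cost and gives matchings for $B-i+j$ and $B'+i-j$.

Second, every valuated matroid satisfies

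$$p\le q,\quad p_i=q_i,\quad i\in S(q)\quad\Longrightarrow\quad i\in S(p).\tag{A.1}$$

Suppose instead that $i\in B\setminus B'$, where $B=S(q)$ and $B'=S(p)$, and take $j$ from equation 2. Consider the change in the $q$-objective from $B$ to $B-i+j$, and the change in the $p$-objective from $B'$ to $B'+i-j$. Both are nonpositive, while their sum is at least $q_j-p_j\ge0$. Both therefore vanish. The tie-breaking rule now requires $2^i>2^j$ and $2^j>2^i$, a contradiction.

### A.2 Proof of Lemma 1

Write $K=E\setminus H$. After adding a constant to $p^0$, we may assume that $p\ge p^0$ on $H$ and $p\le p^0$ on $K$.

Define $q=p$ on $H$, $q=p^0$ on $K\setminus B_0$, and $q=p^0+L$ on $K\cap B_0$. For large $L$, the basis $S(q)$ contains $K\cap B_0$, since $B_0$ is a basis that contains it. Moreover, $q\ge p^0$ with equality on $K\setminus B_0$, so equation A.1 shows that $S(q)$ avoids $K\setminus B_0$. Hence $S(q)\cap K=B_0\cap K$, and $S(q)\cap H$ is the optimal basis of $v_H$ at $p$. Finally, $q\ge p$ with equality on $H$, so equation A.1 gives

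$$S_{v'}(p)\cap H\subseteq S(p)\cap H.$$

For the other side, define $q'=p$ on $K$, $q'=p^0$ on $H\cap B_0$, and $q'=p^0-L$ on $H\setminus B_0$. For large $L$, the basis $S(q')$ avoids $H\setminus B_0$. It contains $H\cap B_0$, because $q'\le p^0$ with equality there. Thus $S(q')\cap K$ is the optimal basis of $v_K$ at $p$. Since $q'\le p$ with equality on $K$,

$$S_{v'}(p)\cap K\supseteq S(p)\cap K.$$

The set $S_{v'}(p)$ has $|B_0\cap H|$ elements in $H$ and $|B_0\cap K|$ elements in $K$. In each of the two inclusions, the sizes therefore differ by $|S(p)\cap H|-|B_0\cap H|$. This proves equation 4.

### A.3 Proofs of Lemmas 2 and 3

**Lemma 2.** Set $Q=N^5$. For each pair $i<j$, sort the $|Z|$ values of $p_i-p_j$ and mark those of rank $\lceil s|Z|/Q\rceil$, for $s=1,\dots,Q$. Divide the real line into *bins*, namely the marked values and the open intervals of their complement. Every open bin receives at most $|Z|/Q$ points of $Z$.

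Put two points in the same class if they have the same bin for every pair. The class is determined by at most $QN^2=N^7$ tests of the forms $p_i-p_j>c$ and $p_j-p_i>-c$. By the Sauer–Shelah lemma (Sauer, 1972), there are at most $(N^7+1)^d\le N^{8d}$ classes.

If two classes have different bins for a pair, or share a singleton bin, then the corresponding sign is constant. They are therefore separated unless they share an open bin for some pair. For two independent points, this has probability at most $N^2/Q=N^{-3}$.

**Lemma 3.** For $A\subseteq Z$, let $\mu_A\in[0,1]^E$ be the average over $p\in A$ of the indicator vector of $T(p)$. Set

$$\Delta=\mathbb E\|\mu_{\xi'(P)}-\mu_{\xi(P)}\|_1.$$

*Step 1: constructing the model.* Fix a class $A$ of $\xi'$, inside a class $C$ of $\xi$. Draw $p^0$ uniformly from $C$, and let $A'$ be its class in $\xi'$.

Suppose that $A$ and $A'$ are separated. Sort each block of the model by the coordinates of $p-p^0$, breaking ties by index. This order is the same for all $p\in A$ and $p^0\in A'$. Cut each block of size $b'\ge2$ into its $\lfloor b'/2\rfloor$ highest elements and the rest, freezing at $p^0$ as in Section 4.1. The union $H$ of the upper parts depends only on $A$ and $A'$.

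Summing equation 4 over the blocks and averaging over $p\in A$ and $p^0\in A'$, we obtain the mean error

$$2\sum_{j\in H}(\mu_A-\mu_{A'})_j\le\|\mu_A-\mu_{A'}\|_1.$$

The inequality holds because $\mu_A$ and $\mu_{A'}$ have the same coordinate sum. If $A$ and $A'$ are not separated, we halve the blocks arbitrarily, with error at most $N$.

Now average over $P$ and $p^0$. Given $C$, these are independent uniform points of $C$. The triangle inequality through $\mu_C$ and Lemma 2 bound the expected error by $2\Delta+N\cdot N^{-3}$. Some fixed choice of $p^0$ for each $A$ does at least as well.

*Step 2: bounding $\Delta$.* Fix $C$ and $j$, and write $y=(\mu_C)_j$ and $x=(\mu_{\xi'(P)})_j$. Conditionally on $P\in C$, we have $\mathbb Ex=y$. The entropy of coordinate $j$ on $C$ drops by

$$I_{C,j}=\mathbb E\,\mathrm{KL}(x\|y),$$

where KL is the divergence between Bernoulli laws.

By symmetry, assume that $y\le1/2$. The second derivative of $\mathrm{KL}(\cdot\|y)$ at $s$ is at least $1/s$, so $(x-y)^2\le2(x+y)\,\mathrm{KL}(x\|y)$. The Cauchy–Schwarz inequality gives

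$$\mathbb E|x-y|\le2\sqrt{y\,I_{C,j}}\le2\sqrt{2y(1-y)\,I_{C,j}}.$$

Summing over $j$ and averaging over $C$ turns $2y(1-y)$ into $\rho(T,\xi)$ and $I_{C,j}$ into $I$. A second application of Cauchy–Schwarz yields $\Delta\le2\sqrt{\rho(T,\xi)I}$. Together with Step 1, this proves equation 5.

### A.4 Proof of Theorem 1

We may assume that $N\ge16$, since there are at most $2^N$ bases. Let $Z\subseteq\mathcal P$ contain one weight vector for each attained basis.

**Step 1: two estimates.** The entropy of a Bernoulli variable with mean $x$ is at most $x\log(e/x)\le x\log(1/\eta)+\eta$, for every $\eta>0$. Taking $\eta=N^{-3}$, and using that $\mathbf 1[j\in T']$ is determined by $\mathbf 1[j\in T]$ and $\mathbf 1[j\in T\triangle T']$, we obtain

$$\Phi(T',\xi)\le\Phi(T,\xi)+3\log N\cdot\mathbb E|T(P)\triangle T'(P)|+N^{-2}\tag{A.2}$$

for any two maps $T,T'$. The triangle inequality also gives

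$$\rho(T',\xi)\le\rho(T,\xi)+2\,\mathbb E|T(P)\triangle T'(P)|.\tag{A.3}$$

**Step 2: halving the spread.** Let $\xi_0$ be a partition with $\rho:=\rho(S,\xi_0)\ge1/2$. We claim that some refinement halves this spread and multiplies the number of classes by at most $2^{O(d\log^4N)}$.

Set $J=\lceil\log_2N\rceil$ and $\varepsilon=1/(32J)$, so that $N^{-2}\le\varepsilon\le2\varepsilon\rho$. Start from $\xi=\xi_0$ and from the model of width $N$ that assigns $v$ to every class. In each round, let $T$ be the current output, refine $\xi$ to $\xi'$ by Lemma 2, and set $I=\Phi(T,\xi)-\Phi(T,\xi')$.

- If $I>\varepsilon^2\rho$, keep the current model on the refined partition.
- If $I\le\varepsilon^2\rho$, replace the model by the one from Lemma 3. We call this a *cutting round*.

Stop after $J$ cutting rounds.

By induction, each cutting round changes the output by at most $\rho/(4J)$ in expectation. Indeed, the earlier changes total at most $\rho/4$, so equation A.3 gives $\rho(T,\xi)\le3\rho/2$. Equation 5 then bounds the new change by

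$$4\sqrt{3/2}\,\varepsilon\rho+N^{-2}\le8\varepsilon\rho=\frac{\rho}{4J}.$$

We next count the other rounds. The coordinatewise majority of $S$ on each class of $\xi_0$ has entropy zero. Its expected distance from $S$ is at most $\rho$, because $\min(y,1-y)\le2y(1-y)$. By equation A.2, the initial entropy is at most $3\rho\log N+N^{-2}$.

Again by equation A.2, the cutting rounds add at most $\tfrac34\rho\log N+JN^{-2}$ in total. The sum of these two bounds is at most $4\rho\log N$. Every other round removes more than $\varepsilon^2\rho$, and entropy is nonnegative. There are therefore at most $4\varepsilon^{-2}\log N=O(\log^3N)$ such rounds.

Each round multiplies the number of classes by at most $N^{8d}$, which gives the claimed factor. The final model has width one. A valuated matroid on one element has a single basis, so the final output is constant on each class and has spread zero. Its expected distance from $S$ is at most $\rho/4$. By equation A.3, the spread of $S$ on the final partition is at most $\rho/2$.

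**Step 3: counting.** The trivial partition has spread at most $N$. After at most $\lceil\log_2(2N)\rceil$ applications of Step 2, we obtain a partition $\xi$ with $2^{O(d\log^5N)}$ classes and $\rho(S,\xi)\le1/2$.

Since $S$ is injective on $Z$, we have $\Pr[P\ne P']\le1/2$. On the other hand,

$$\Pr[P=P']=\sum_{C\in\xi}\frac{|C|}{|Z|}\cdot\frac1{|C|}=\frac{|\xi|}{|Z|}.$$

Hence $|Z|\le2|\xi|$, which proves the theorem.

### A.5 Proof of Theorem 2

Suppose that $\Lambda$ shatters tests on $m$ labelled instances. Then it produces at least $2^m$ tuples of selected plans. These tuples correspond to distinct optimal bases of the direct sum of the $m$ valuated matroids, which has at most $mN$ elements. The induced weights have comparison dimension at most $d$, so Theorem 1 gives $m\le Cd\log^5(mN)$. This first implies $\log m=O(\log(dN))$, and then $m=O(d\log^5(dN))$.

For the lower bound, take $d$ shattered tests of the form in equation 3, and fix $2^d$ functions realizing their outcomes. Raising each threshold slightly avoids equality for these functions. After complementing tests where necessary, each test has one of two forms.

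- For $\lambda(a)+\lambda(a')>c$, use a source with feature $a$, a target with feature $a'$, and cost $c$.
- For $\lambda(a)-\lambda(a')>c$, use two sources with features $a,a'$ and one target. Give the two pairs costs $c-L$ and $-L$, with $L$ large enough that the target is always matched.

In both cases, the source with feature $a$ is matched exactly when the test holds. Taking the indicator of this event as the loss gives $d$ shattered instances.

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Set $c_{ij}=\|x_i-y_j\|^2$ and

$$G_k(t)=\min_{|M|=k}\sum_{(i,j)\in M}\big(c_{ij}+2\langle x_i-y_j,t\rangle\big),$$

so that $C_k(t)=k\|t\|^2+G_k(t)$. Give source $i$ the penalty $s-2\langle x_i,t\rangle$ and target $j$ the penalty $2\langle y_j,t\rangle$. This class is linear in $r+1$ parameters. Up to a term independent of the matching, equation 1 has the value

$$F(t,s)=\min_k\big(G_k(t)-sk\big).$$

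A *piece* of $F$ is an affine function that equals $F$ on a nonempty open set. Distinct pieces have distinct selected plans, so Theorem 1 bounds their number by $2^{O(r\log^5N)}$. This holds for arbitrary real costs $c_{ij}$.

Call the costs *generic* if no nonzero combination of them with coefficients in $\{0,\pm1,\pm2\}$ vanishes. For generic costs, every piece of $G_k$ gives a piece of $F$. To see this, shrink its open set until $G_{k-1}$ and $G_{k+1}$ are affine there too.

The function $G_{k-1}-2G_k+G_{k+1}$ is nonnegative, by convexity of the minimum-cost flow value in the transported mass. Its constant term is nonzero by genericity, so it is positive on a smaller open set. There, cardinality $k$ is optimal for every $s$ strictly between $G_k-G_{k-1}$ and $G_{k+1}-G_k$. For the smallest and largest $k$, one of these bounds is absent and the conclusion is immediate.

Since $G_k$ is the minimum of its pieces, one plan per piece of $F$ forms the required list. For nongeneric costs, take a sequence of generic costs converging to them. Some list occurs infinitely often, and it works in the limit.

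For the algorithm, scale the coordinates to integers and add $5^{-e}/N$ to the $e$-th cost, which makes the costs generic. For $k\ge1$, the unperturbed optimum over $t$ of a fixed $k$-matching is

$$\sum_Mc_{ij}-\frac1k\Big\|\sum_M(x_i-y_j)\Big\|^2\in\frac1k\mathbb Z.$$

The perturbation adds less than $1/N$, so a perturbed optimum is also an unperturbed optimum. It suffices to list the pieces of $F$ and evaluate this expression for each one.

A basis of a valuated matroid is optimal if and only if no single exchange improves it (Dress & Wenzel, 1990; Murota, 2003). The region of a piece is therefore defined by at most $N^2$ linear inequalities, whose coefficients come from assignment problems. Linear programming finds its facets and a relative interior point of each.

Minimizing lexicographically, first at that point and then along the outward normal, gives the adjacent piece. Minimizing lexicographically at the origin and along the coordinate directions gives a first piece. The adjacency graph of the regions is connected, so a graph search lists them all in polynomial time per piece.

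**Corollary 2.** Give each item the negative of its price as its weight, and give the dummy items weight zero. A comparison with a dummy item is a test of the form in equation 3 with $a=a'$. Theorem 1 therefore bounds the number of demanded bundles.

For $m$ buyers and linear prices, the direct sum has $2^{O(r\log^5(mn))}$ tuples of demanded bundles. For each tuple, the $m$ revenues are linear in the parameters, so $m$ threshold tests have at most $(m+1)^r$ outcomes. Shattering thus requires $m=O(r\log^5(mn))$, and we conclude as in Appendix A.5.

### A.7 Proof of Proposition 1

A *network* is a directed multigraph with arc costs $c_e$. Some nodes $z$ are *terminals*, each with a feature $a_z\in\mathbb R^2$. A *flow* is a vector $x\in\{0,1\}^{\text{arcs}}$ whose net outflow $\mathrm{out}_w(x)$ vanishes at every nonterminal $w$. Its cost at $t\in\mathbb R^2$ is

$$\sum_ec_ex_e+\sum_z\langle a_z,t\rangle\,\mathrm{out}_z(x).\tag{A.4}$$

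We call $x$ *exposed* if there are $t$ and node potentials $\pi$, with $\pi_z=\langle a_z,t\rangle$ at the terminals, such that the reduced costs $\bar c_e=c_e+\pi_{\mathrm{tail}(e)}-\pi_{\mathrm{head}(e)}$ are negative where $x_e=1$ and positive elsewhere. Equation A.4 equals $\sum_e\bar c_ex_e$, so $x$ is then the unique optimum at $t$.

Exposed flows are preserved by rescaling all the features and by adding isolated terminals. They are also preserved by subdividing an arc, if we divide its cost equally and interpolate the potentials.

**Step 1: doubling.** Let $u\in\mathbb R^2$, and give the nodes heights $h$ with $h(z)=\langle a_z,u\rangle$ at the terminals. Add new arcs that form paths between terminals, with $h$ strictly increasing along each path. Suppose that between any two nodes of different heights there are at least as many new arcs as old arcs, and strictly more for some pair. We claim that suitable costs on the new arcs at least double the number of exposed flows.

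Pair each old arc $e$ whose ends have different heights with its own new *twin* between the same nodes. Let $\Delta>0$ denote the rise in height along a new arc, and let $L$ be large. A twin costs $c_e+L\Delta$ if it has the direction of $e$, and $-c_e+L\Delta$ otherwise. Every other new arc costs $L\Delta/2$.

Let $(t,\pi)$ expose $x$. For large $L$, it still exposes $x$, with all the new arcs unused. At $(t+Lu,\pi+Lh)$, the reduced costs behave as follows.

- Old arcs between equal heights keep their reduced costs.
- Old ascending arcs have negative reduced costs, and old descending arcs have positive ones.
- The twin of $e$ has reduced cost $\bar c_e$ if it has the direction of $e$, and $-\bar c_e$ otherwise.
- The remaining new arcs have negative reduced costs.

Use exactly the arcs of negative reduced cost. The net ascending flow on an old arc and its twin then exceeds the old value by one. Altogether, the net flow is that of $x$ plus one unit along every new path, so it is conserved at the nonterminals.

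This second flow is exposed and determines $x$. It also uses a new arc that is not a twin, so it differs from all the flows of the first kind. The claim follows.

**Step 2: $\tau$ doublings with few terminal arcs.** Suppose that no arc joins two terminals, and that $\delta\ge1$ arcs are incident to terminals. Rescale the features to have norm at most one. Let $a_j$ be the feature at the terminal end of the $j$-th such arc.

Subdivide that arc by nodes $m_{j,\sigma}$, for $-\tau\le\sigma\le\tau$, with $\sigma$ increasing toward the terminal. Let $\iota(j,\sigma)\ge1$ be the lexicographic rank of $(j,\sigma)$, and set $R=10\tau$. Add the following isolated terminals:

- $z_{j,\sigma}$, with feature $R^{\iota(j,\sigma)}(1,|\sigma|)$;
- $z^-$, with feature $0$;
- $z^+$, with feature $(R^{\iota(\delta,\tau)+1},0)$.

For $k=1,\dots,\tau$, we apply Step 1 with $u_k=(k-\tfrac12,-1)$. The terminal heights are then fixed, and in particular $h(z_{j,\sigma})=R^{\iota(j,\sigma)}(k-|\sigma|-\tfrac12)$. The old nonterminals get height zero, and

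$$h(m_{j,\sigma})=\begin{cases}0,&\sigma\le-k,\\ h(z_{j,\sigma}),&|\sigma|<k-1,\\ \tfrac12h(z_{j,\sigma}),&|\sigma|=k-1,\\ \langle a_j,u_k\rangle,&\sigma\ge k.\end{cases}$$

We add two kinds of paths.

- For each $j$ and each sign, one *private path*
 $$z_{j,\pm k}\to m_{j,\pm k}\to m_{j,\pm(k-1)}\to z_{j,\pm(k-1)}.$$
- For each $\sigma$ with $-k<\sigma<k-1$, we add $2^k$ copies of the *shared path*
 $$z^-\to m_{1,\sigma}\to m_{1,\sigma+1}\to m_{2,\sigma}\to\cdots\to m_{\delta,\sigma+1}\to z^+.$$

All these paths ascend. Indeed, $h(z_{j,\pm k})\le-5\tau$ and $|h(m_{j,\pm k})|\le2\tau$. For $|\sigma|\le k-1$, the height of $m_{j,\sigma}$ lies in $[R^{\iota}/4,\tau R^{\iota}]$, where $\iota=\iota(j,\sigma)$. These heights exceed $2\tau$, increase with $\iota$, and are below $h(z^+)$.

It remains to compare the numbers of arcs. Before step $k$, the existing arcs between nodes of different heights are of three types.

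- There is one arc between $m_{j,\pm k}$ and $m_{j,\pm(k-1)}$.
- There is at most one arc between $m_{j,\pm(k-1)}$ and $z_{j,\pm(k-1)}$.
- There are at most $2+\sum_{i=2}^{k-1}2^i\le2^k$ arcs between consecutive nodes of a current shared path.

The private paths cover the first two types, and the shared paths cover the third. The pair $z_{j,k},m_{j,k}$ had no arc and gains one. Step 1 therefore applies.

We call these $\tau$ steps a *phase*. A phase multiplies the number of exposed flows by at least $2^\tau$ and adds $O(\tau2^\tau\delta)$ arcs. No new arc joins two terminals. A phase has $2\tau\delta$ private paths and at most $4\tau2^\tau$ shared paths, so the new number of terminal arcs satisfies

$$\delta'\le(4\tau+1)\delta+8\tau2^\tau.$$

Start from a path of two positive-cost arcs between two terminals, whose zero flow is exposed. After $n$ phases, $\delta\le(13\tau)^n2^\tau$. Taking $n=\lfloor\tau/\log_2\tau\rfloor$ gives a network with $2^{O(\tau)}$ arcs and $2^{\Omega(\tau^2/\log\tau)}$ exposed flows.

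**Step 3: from flows to plans.** Create one source of feature zero for each arc. For each nonterminal $w$, create $\mathrm{outdeg}(w)$ target copies of feature zero. For each terminal $z$, create $\deg(z)$ target copies of feature $a_z$.

Matching arc $e$ to a copy of its tail costs $-L$, and matching it to a copy of its head costs $c_e-L$. Subtract a further $L$ when the copy belongs to a nonterminal. Every other pair costs $+L$. The penalty is $\lambda(a)=\langle a,t\rangle$.

Fix one exposing parameter for each exposed flow. For large $L$, every optimal plan at these parameters matches each source to its tail or head and fills every nonterminal copy. This is feasible, since all the sources can be matched to their tails.

Set $x_e=1$ when $e$ is matched to its head. Node $w$ then receives $\mathrm{outdeg}(w)-\mathrm{out}_w(x)$ sources, so these plans correspond exactly to flows, up to permuting copies. Terminal $z$ has $\mathrm{indeg}(z)+\mathrm{out}_z(x)$ unmatched copies. Hence equation 1 equals equation A.4 up to a term independent of the flow, and distinct exposed flows give distinct selected plans.

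Finally, choose $\tau=\Theta(\log N)$ so that this instance has at most $\sqrt N$ atoms. Take $\lfloor r/2\rfloor$ copies on disjoint pairs of feature coordinates, with a large cost between different copies. The numbers of selected plans multiply, which proves the proposition.
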